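\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Sto}{{\scriptsize Sto-SIGN}SGD}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\tg}{\tilde{\boldsymbol{g}}}

\title{A Short Convergence Proof for Stochastic-Sign SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic-Sign SGD trains a federated model by a majority vote over randomly
rounded gradients. Jin, Huang, He, Dai and Wu proved that, on arbitrarily
heterogeneous data, it drives the average gradient norm down to a residual that
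shrinks with the number of workers. We give a short, self-contained proof of their
theorem, including its intermediate bound and all its constants. The probabilistic
part is a single application of the AM--GM inequality to a product of linear
factors. If only the final rate is wanted, two lines suffice and give a stronger
bound, with no estimate of the probability that the vote is wrong. We also shorten
the analysis for a large quantization range, improving its rate from
$d^{3/4}T^{-1/4}$ to $d^{3/5}T^{-2/5}$, and the proof of the Byzantine error bound.
\end{abstract}

\section{Introduction}
In federated learning, many workers train one model over slow links, and their
datasets may look nothing alike. {\scriptsize SIGN}SGD with majority vote
\cite{bernstein} deals with the first difficulty by sending one bit per coordinate
in each direction. The second difficulty can defeat it, because the majority of the
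local gradient signs need not be the sign of the average gradient \cite{chen}.

Jin et al.\ \cite{jin} proposed \Sto, in which each worker sends a random sign
whose mean is proportional to its gradient. Their main result
\cite[Theorem 2]{jin} bounds the average $\ell_1$ norm of the gradient over $T$
rounds in dimension $d$ by $O(\sqrt{d/T})$ plus a residual that vanishes as the
number $M$ of workers grows. Its proof introduces an exponential moment with a
free parameter, takes logarithms, applies Jensen's inequality, optimizes the
parameter, and then converts the workers' error probabilities back into gradients.

In this work, we replace these steps by one line. Suppose that the votes
$X_m\in\{-1,1\}$ have means $x_m$ with average $x$. A wrong majority forces the
product $\prod_m(1-xX_m)$ to be at least $(1-x^2)^{M/2}$, whereas
\[
\E\prod_{m=1}^{M}(1-xX_m)=\prod_{m=1}^{M}(1-xx_m)\le(1-x^2)^{M}.
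\]
Together with the usual descent step, this proves the whole theorem. The
calculation uses the fact that independent votes can be replaced by their means in
any multilinear expression. The same fact shortens the proofs of two companion
results of \cite{jin}.

\section{Related Works}
\textbf{Proofs by Exponential Tail Bounds:} The descent argument for sign methods
is due to \cite{bernstein}. The bound on wrong aggregation in \cite{jin} is
developed further in \cite{jin24} and extended to ternary votes in \cite{ternary}.
Xiang and Su \cite{xiang} follow the same plan with the threshold
$\sqrt{(2/M)\ln(2/(1-c))}$, which is larger than the threshold $\Delta(M)$ of
Theorem~\ref{T2} below.

\textbf{Proofs by Second Moments:} Residuals of order $d/\sqrt M$ are obtained for
momentum and variance-reduced variants in \cite{sun,jiang24,jiang25}. The shortest
earlier argument that we know inspects the coordinates with a wrong sign to get
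$\langle g,\sign(z)\rangle\ge\|g\|_1-2\|z-g\|_1$, and then bounds a variance
\cite{jiang25,jiang26}. Applied to \Sto, it gives the final rate with residual
$2\|\bb\|_1/\sqrt M$, where $\bb$ is the vector of quantization ranges. It does not
give the full theorem (Remark~\ref{R:tail}).

\textbf{Classical Tools:} The inequalities in Theorem~\ref{T1} and
Proposition~\ref{P2} are cases of Hoeffding's \cite[Theorem 1]{hoeffding}, and the
use of AM--GM to handle unequal means is also his. Our product is the wealth of a
gambler who stakes a fixed fraction \cite{kelly}, a known device in concentration
\cite{wsr}. It is a constant multiple of Chernoff's exponential at the optimal
parameter, so we claim no new concentration method. The saving comes from the fact
that, for a majority vote, the right fraction is the normalized gradient $x$
itself. The multilinear expansion of majority is standard \cite{odonnell}, and
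\cite{jiang26} uses its three-worker case to show that the vote can be biased.

\textbf{Our Contributions.} Theorems 1--4 are numbered to match \cite{jin}.
\begin{enumerate}
\item We prove the main theorem of \cite{jin} in full, using only smoothness,
Markov's inequality and AM--GM. No parameter has to be optimized, and $M$ need not
be odd.
\item We prove the final rate directly with residual $\|\bb\|_1/\sqrt M$. This
removes the sign comparison from the second-moment argument and halves its
residual.
\item We give short proofs of the results of \cite{jin} on large quantization
ranges and on Byzantine workers, with a better rate for the former.
\end{enumerate}

\section{Problem Formulation}
There are $M$ workers with differentiable local objectives
$f_m:\mathbb{R}^d\to\mathbb{R}$, and they jointly minimize
$F=\frac1M\sum_{m=1}^{M}f_m$. No similarity among the $f_m$ is assumed.

\begin{Assumption}[Lower bound]\label{A1}
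There is a constant $F^*$ with $F\ge F^*$ on $\mathbb{R}^d$.
\end{Assumption}
\begin{Assumption}[Smoothness]\label{A2}
There is a constant $L\ge0$ such that
$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|_2^2$ for all $w,w'$.
\end{Assumption}
\begin{Definition}[\cite{jin}]
For $b>0$ and $|u|\le b$, $sto\text{-}sign(u,b)$ is the random variable in
$\{-1,1\}$ with mean $u/b$. That is, it equals $\pm1$ with probability
$(b\pm u)/(2b)$.
\end{Definition}

\begin{algorithm}[ht]
\caption{\Sto\ \cite{jin}, round $t=1,\dots,T$}\label{alg}
\begin{algorithmic}
\STATE \textbf{worker $m$:} send $X^{(t)}_{m,i}=sto\text{-}sign(\nabla
f_m(w^{(t)})_i,b_i)$ for $1\le i\le d$, using fresh independent randomness.
\STATE \textbf{server:} broadcast $\tg^{(t)}$, where
$\tg^{(t)}_i=\sign\big(\frac1M\sum_{m}X^{(t)}_{m,i}\big)$ and $\sign(0)=0$.
\STATE \textbf{all workers:} set $w^{(t+1)}=w^{(t)}-\eta\tg^{(t)}$.
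\end{algorithmic}
\end{algorithm}

As in \cite{jin}, the learning rate is $\eta=1/\sqrt{Td}$, and
$b_i\ge\max_m|\nabla f_m(w^{(t)})_i|$ in every round so that the compressor is
defined. The probability of wrong aggregation, with ties counted as errors, is
\[
p_i^{(t)}=P\big(\nabla F(w^{(t)})_i\,\tg_i^{(t)}\le0\ \big|\ w^{(t)}\big).
\]
We abbreviate the two optimization terms that appear in \cite{jin} by
\[
R=\sqrt{\frac dT}\Big(\E\big[F(w^{(1)})-F(w^{(T+1)})\big]+\frac L2\Big),\qquad
R^*=\sqrt{\frac dT}\Big(F(w^{(1)})-F^*+\frac L2\Big).
\]
Assumption~\ref{A1} gives $R\le R^*$ and $R^*\ge0$.

\section{Convergence Analysis}
We begin with a single vote. Throughout, $X_1,\dots,X_M$ are independent random
variables in $\{-1,1\}$, and
\[
x_m=\E X_m,\qquad S=\frac1M\sum_{m=1}^{M}X_m,\qquad
x=\E S=\frac1M\sum_{m=1}^{M}x_m .
\]

\begin{theorem}\label{T1}
$P(xS\le0)\le(1-x^2)^{M/2}$.
\end{theorem}

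\begin{Remark}
If the votes are wrong with average probability $\bar p<1/2$, then
$|x|=1-2\bar p$ and the bound reads $[4\bar p(1-\bar p)]^{M/2}$. This is
\cite[Theorem 1]{jin}. Taking $X_m=sto\text{-}sign(u_m,b)$ gives
\cite[Corollary 1]{jin}.
\end{Remark}

\subsection{The Main Theorem}
Given $w^{(t)}$, the votes on coordinate $i$ in Algorithm~\ref{alg} are of the
above form, with
\begin{equation}\label{dictionary}
x=\nabla F(w^{(t)})_i/b_i,\qquad \tg_i^{(t)}=\sign(S),\qquad
p_i^{(t)}=P(xS\le0).
\end{equation}

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For any $0<c<1$, define
$\Delta(M)\in(0,1)$ by $(1-\Delta(M)^2)^{M/2}=\frac{1-c}{2}$. Then
Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\begin{split}
\frac1T\sum_{t=1}^{T}\E\|\nabla F(w^{(t)})\|_1
&\le\frac1c\bigg[R+\frac2T\sum_{t=1}^{T}\sum_{i=1}^{d}
\E\Big(|\nabla F(w^{(t)})_i|\,\mathbf{1}_{p_i^{(t)}>\frac{1-c}{2}}\Big)\bigg]\\
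&\le\frac1c\bigg[R^*+2\sum_{i=1}^{d}b_i\Delta(M)\bigg].
\end{split}
\end{equation}
Moreover, $p_i^{(t)}>\frac{1-c}{2}$ implies
$|\nabla F(w^{(t)})_i|\le b_i\Delta(M)$.
\end{theorem}

\begin{Remark}
This is \cite[Theorem 2]{jin} without the assumption that $M$ is odd. The notation
differs in two places. The iterates are random, so we display the expectations
that are taken in the proof in \cite{jin} but left implicit in its statement.
Also, the initial point, called $w^{(0)}$ there, is called $w^{(1)}$ here because
the sum over rounds starts at $t=1$.
\end{Remark}

\begin{Remark}\label{R:tail}
The last assertion of Theorem~\ref{T2} is part of the original statement. As $c$
varies, it says that $P(xS\le0)\le(1-x^2)^{M/2}$ whenever the right-hand side is
below $1/2$. Any proof of the full theorem must therefore produce this exponential
tail, whereas a variance bound gives only a tail of order $1/(Mx^2)$.
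\end{Remark}

To compare only the two ends of (\ref{main}), even Theorem~\ref{T1} is
unnecessary.

\begin{Proposition}\label{P1}
Under Assumption~\ref{A2}, Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=1}^{T}\E\|\nabla F(w^{(t)})\|_1\le R+\frac{\|\bb\|_1}{\sqrt M}.
\]
\end{Proposition}

\begin{Remark}
This is smaller than the last expression in (\ref{main}) for every $c$ and $M$.
Indeed, Bernoulli's inequality gives
$1-M\Delta(M)^2\le(1-\Delta(M)^2)^M<\frac14$, so $2\Delta(M)>\sqrt{3/M}$.
\end{Remark}

\subsection{Large Quantization Range}
For a fixed number of workers, \cite{jin} removes the residual by letting $b_i$
grow with $T$. The proof there expands the probability of each possible vote count
and sums the coefficients. We expand the majority function instead. Since it is
odd, the quadratic term disappears. For odd $M$, let
$\kappa=2^{1-M}\binom{M-1}{(M-1)/2}$, the probability that $M-1$ fair signs sum to
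zero.

\begin{theorem}\label{T3}
If $M$ is odd and $r=(\sum_m x_m^2)^{1/2}$, then
$|\E\sign(S)-\kappa Mx|\le2r^3$.
\end{theorem}

For $X_m=sto\text{-}sign(u_m,b)$ with $\sum_mu_m\ne0$, the probability of wrong
aggregation is therefore within $\|u\|_2^3/b^3$ of
$\frac12-\frac{\kappa}{2b}|\sum_mu_m|$. This is \cite[Theorem 3]{jin} with the
remainder $O(b^{-2})$ improved to $O(b^{-3})$.

\begin{theorem}\label{T4}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $M$ be odd, and let $b_i=b$ for
all $i$. Put $h_i^{(t)}=(\sum_m|\nabla f_m(w^{(t)})_i|^2)^{1/2}$. Then
$\frac1{\kappa M}\le\sqrt{\frac{\pi}{2M}}$ and
\begin{equation}\label{largeb}
\frac1T\sum_{t=1}^{T}\E\|\nabla F(w^{(t)})\|_2^2\le\frac1{\kappa M}
\bigg[bR^*+\frac2T\sum_{t=1}^{T}\sum_{i=1}^{d}
\E\bigg(|\nabla F(w^{(t)})_i|\frac{(h_i^{(t)})^3}{b^2}\bigg)\bigg].
\end{equation}
If in addition $|\nabla f_m(w^{(t)})_i|\le G$ for all $m,t,i$ and
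$b=G\sqrt M(Td)^{1/10}$, then
\begin{equation}\label{newrate}
\frac1T\sum_{t=1}^{T}\E\|\nabla F(w^{(t)})\|_2^2\le
\Big[\sqrt{2\pi}\,G\Big(F(w^{(1)})-F^*+\frac L2\Big)+2\pi G^2\Big]
\frac{d^{3/5}}{T^{2/5}}.
\end{equation}
\end{theorem}

\begin{Remark}
Setting $b=(Td)^{1/4}$ in (\ref{largeb}) gives the $d^{3/4}T^{-1/4}$ bound of
\cite[Theorem 4]{jin}. The factor $O(1/b)$ in that bound, whose hidden constant
depends on the local gradients, becomes $(h_i^{(t)})^3/b^2$. Its prefactor
$\frac{\sqrt{2\pi}(M-1)^{3/2}}{2(M^2-3M)}$, meaningful for $M\ge5$, is at least
$\sqrt{\pi/(2M)}$ because $(M-1)^3\ge M(M-3)^2$. The bound (\ref{newrate}) improves
the exponents of $d$ and $T$, but gives up the factor $1/\sqrt M$. Faster rates are
known if the server replaces the majority by a randomized sign
\cite{jiang24,jiang25}.
\end{Remark}

\section{Byzantine Resilience}
Suppose that $k$ attackers add arbitrary signs to the $M$ honest votes. Take the
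correct sign to be $+1$, so that $x=1-2\bar p$. The vote can fail only if
$S\le k/M$, and a product of linear factors again bounds the probability of this
event.

\begin{Proposition}\label{P2}
If $y=k/M$ satisfies $0\le y\le x<1$, then
\[
P(S\le y)\le\Big(\frac{1+x}{1+y}\Big)^{\frac{M+k}{2}}
\Big(\frac{1-x}{1-y}\Big)^{\frac{M-k}{2}}.
\]
\end{Proposition}

In terms of $\bar p$, the hypothesis $y\le x$ is the first condition of
\cite[Theorem 7]{jin}. The right-hand side is the quantity that its second
condition requires to be at most $\frac{1-c}{2}$.

\section{Conclusion}
The convergence theorem for \Sto\ follows from the descent inequality and one
application of AM--GM. Working with the means of the votes, rather than their error
probabilities, also gives a smaller residual and a faster rate for a large
quantization range. We do not claim that either of these is optimal.

\bigskip
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}
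Sections~\ref{S1} and~\ref{S2} form the complete proof of the main theorem. The
remaining sections prove the additional results.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{T1}}\label{S1}
\begin{proof}
If $|x|=1$, then $S=x$ almost surely and the probability is zero. Otherwise, let
$Z=\prod_m(1-xX_m)>0$. Each factor is $1+|x|$ or $1-|x|$. When $xS\le0$, at least
half of the factors are $1+|x|$, so $Z\ge(1-x^2)^{M/2}$. Hence
\[
(1-x^2)^{M/2}\,P(xS\le0)\le\E Z=\prod_{m=1}^{M}(1-xx_m)\le(1-x^2)^M,
\]
by independence and by AM--GM for the positive numbers $1-xx_m$, whose average is
$1-x^2$. Now divide by $(1-x^2)^{M/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}\label{S2}
\begin{proof}
Since $\|\tg^{(t)}\|_2^2\le d$, Assumption~\ref{A2} gives
$\eta\langle\nabla F(w^{(t)}),\tg^{(t)}\rangle\le
F(w^{(t)})-F(w^{(t+1)})+L\eta^2d/2$. Summing over $t$, taking expectations and
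dividing by $\eta T$, we get
\begin{equation}\label{descent}
\frac1T\sum_{t=1}^{T}\sum_{i=1}^{d}
\E\big[\nabla F(w^{(t)})_i\,\tg_i^{(t)}\big]\le R.
\end{equation}
Condition on $w^{(t)}$, and write $g=\nabla F(w^{(t)})_i$ and $p=p_i^{(t)}$. Then
\[
\E\big[g\,\tg_i^{(t)}\mid w^{(t)}\big]\ge|g|(1-2p)\ge
c|g|-2|g|\,\mathbf{1}_{p>\frac{1-c}{2}},
\]
because $1-2p\ge c$ if the indicator is $0$, and $1-2p\ge-1\ge c-2$ in any case.
Inserting this into (\ref{descent}) proves the first inequality of (\ref{main}).

If $p>\frac{1-c}{2}$, then Theorem~\ref{T1} and (\ref{dictionary}) give
$(1-g^2/b_i^2)^{M/2}\ge p>(1-\Delta(M)^2)^{M/2}$, so $|g|<b_i\Delta(M)$. This is
the last assertion. Together with $R\le R^*$, it proves the second inequality of
(\ref{main}).
\end{proof}

\subsection{Proof of Proposition~\ref{P1}}
\begin{proof}
We have $x\sign(S)=|S|-(S-x)\sign(S)$ and $\operatorname{Var}S\le1/M$, so
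\[
\E[x\sign(S)]\ge\E|S|-\E|S-x|\ge|x|-1/\sqrt M .
\]
Multiply by $b_i$, use (\ref{dictionary}), and insert the result into
(\ref{descent}).
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
\begin{proof}
The monomials $\prod_{m\in A}z_m$, $A\subseteq\{1,\dots,M\}$, form an orthonormal
basis for the functions on $\{-1,1\}^M$ under the uniform distribution. Write
$\sign(\sum_mz_m)=\sum_Aa_A\prod_{m\in A}z_m$, so that $\sum_Aa_A^2=1$. The
function is odd, so $a_A=0$ when $|A|$ is even. Also $a_{\{m\}}=\kappa$, since the
average of $z_m\sign(\sum_jz_j)$ over $z_m=\pm1$ is $1$ if the other signs sum to
zero and $0$ otherwise. By independence,
\[
\E\sign(S)-\kappa Mx=\sum_{|A|\ge3}a_A\prod_{m\in A}x_m .
\]
If $r\le1$, the Cauchy--Schwarz inequality bounds the square of the right-hand
side by
\[
\sum_{|A|\ge3}\prod_{m\in A}x_m^2\le\sum_{j\ge3}\frac{r^{2j}}{j!}\le r^6 .
\]
If $r>1$, we use $M\kappa^2\le\sum_Aa_A^2=1$ to get
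$|\E\sign(S)-\kappa Mx|\le1+\kappa\sqrt M\,r\le2r^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{T4}}
\begin{proof}
Let $M=2n+1$, so that $\kappa=\prod_{j=1}^{n}\frac{2j-1}{2j}$ and
$M\kappa^2=\prod_{j=1}^{n}(1-\frac1{4j^2})$. Wallis' formula
$\prod_{j\ge1}(1-\frac1{4j^2})=\frac2\pi$ gives $M\kappa^2\ge\frac2\pi$, which is
the first claim. With $g=\nabla F(w^{(t)})_i$, Theorem~\ref{T3} gives
\[
\E\big[g\,\tg_i^{(t)}\mid w^{(t)}\big]\ge
\frac{\kappa Mg^2}{b}-\frac{2|g|(h_i^{(t)})^3}{b^3}.
\]
Inserting this into (\ref{descent}) and using $R\le R^*$ proves (\ref{largeb}).

Now let $V$ be the left-hand side of (\ref{largeb}), and put
$a=\sqrt{2\pi}MG^3/b^2$. Since $h_i^{(t)}\le G\sqrt M$,
\[
\frac{2|g|(h_i^{(t)})^3}{\kappa Mb^2}\le a|g|\le\frac{g^2+a^2}{2}.
\]
Thus (\ref{largeb}) gives $V\le\sqrt{\pi/(2M)}\,bR^*+(V+da^2)/2$, that is,
\[
V\le\sqrt{\frac{2\pi}{M}}\,bR^*+\frac{2\pi dM^2G^6}{b^4}.
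\]
Substituting $b=G\sqrt M(Td)^{1/10}$ proves (\ref{newrate}).
\end{proof}

\subsection{Proof of Proposition~\ref{P2}}
\begin{proof}
Let $\varphi$ be the affine function with $\varphi(\pm1)=\frac{1\pm y}{1\pm x}$.
Then $0<\varphi(1)\le\varphi(-1)$ and
$\varphi(x)=\frac{1+x}{2}\varphi(1)+\frac{1-x}{2}\varphi(-1)=1$. By independence
and AM--GM,
\[
\E\prod_m\varphi(X_m)=\prod_m\varphi(x_m)\le\varphi(x)^M=1.
\]
When $S\le y$, at most $\frac{M+k}{2}$ honest votes equal $1$, so
$\prod_m\varphi(X_m)\ge\varphi(1)^{\frac{M+k}{2}}\varphi(-1)^{\frac{M-k}{2}}$.
Markov's inequality gives the claim.
\end{proof}

\end{document}
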